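\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\W}{\mathbf W}\newcommand{\Z}{\mathbf Z}\newcommand{\bP}{\mathbf P}
\newcommand{\Id}{\mathbf{Id}}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\one}{\mathbf 1}\newcommand{\hG}{\widehat G}
\newcommand{\cH}{\mathcal H}\newcommand{\cP}{\mathcal P}\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sym}{sym}\DeclareMathOperator{\skw}{skew}

\title{Global Convergence of Unitary Transform Learning\\ without Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Unitary sparsifying transforms are commonly learned by alternating hard thresholding with a singular value decomposition. Existing recovery guarantees for this iteration need a starting point close to the solution. We prove a global guarantee. If the threshold decreases slowly, the iteration converges from any fixed unitary initialization to the exact generating transform, with high probability, using polynomially many samples and iterations. The nonzero coefficients are Gaussian and may fill any constant fraction, less than one, of each code. The algorithm is deterministic and uses the same data in every step. It leaves saddle points because each new threshold exposes randomness in the data that earlier steps have not used. We also show that the usual rule of keeping the $s$ largest entries fails on an open set of initializations in the same model.

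\smallskip\noindent\emph{Keywords:} Dictionary learning, Transform learning, Alternating minimization, Global convergence, Saddle points.
\end{abstract}

\section{Introduction}
Alternating minimization is the standard way to learn a sparse model from data. In experiments it often finds the generating model from an uninformed start, while its theory assumes that the model is already approximately known. This work removes that assumption for unitary models.

\subsection{Background}
For synthesis dictionaries, alternating methods are known to converge from suitable initializations \cite{AAJN,AGMM,RS}. Arora et al.\ \cite{AGMM} ask why a random initialization also works. For unitary models both updates have closed forms \cite{BCJ,RB}. Ravishankar, Ma and Needell \cite{RMN} proved local linear convergence to the generating transform. They observed recovery from identity, DCT and random starts, and left the effect of initialization for future work. Liang, Zhang, Fattahi and Zhang \cite{LZFZ} proved local convergence at linear sparsity for a fixed threshold. They proposed reaching the basin of attraction by starting at the identity and lowering the threshold geometrically, and left the analysis of this procedure open.

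Global guarantees are available for other methods. These include linear programming \cite{SWW} and optimization over the sphere \cite{SQW,BJS}, which find one atom at a time. Christie et al.\ \cite{CMNPT} analyze a one-atom thresholding iteration from a random start, on data containing every binary $s$-sparse code. For the $\ell_4$ objective of \cite{ZYLWM}, Boumal \cite{Bou} and Jin \cite{Jin} showed that the population problem has no spurious local maxima on the orthogonal group.

The absence of spurious optima does not by itself bound the running time. Gradient descent can need exponential time to pass strict saddles, even from a random start \cite{Du}, and the usual remedy is to inject noise \cite{JGNKJ}. Analyses without noise or fresh samples, such as \cite{CCFM} for phase retrieval, follow the trajectory from a random start. Our argument does not need to know the trajectory.

\subsection{Unitary Operator Learning Formulation and Algorithms}
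For training data $\bP\in\R^{n\times N}$, the problem studied in \cite{RMN} is
\begin{equation}\label{prob}
\min_{\W,\Z}\|\W\bP-\Z\|_F^2\quad\text{s.t.}\quad \W^T\W=\Id,\quad \|\Z_{(\cdot,j)}\|_0\le s\ \ \forall j .
\end{equation}
Let $H_s$ keep the $s$ entries of largest magnitude in each column, and let $T_\lambda$ keep the entries of magnitude greater than $\lambda$. Let $\operatorname{polar}(Y)$ be a unitary maximizer of $\ip Y{\cdot}$, so that $\operatorname{polar}(Y)=UV^T$ for an SVD $Y=U\Sigma V^T$. Ties are broken by any measurable rule. We consider two iterations:
\begin{align*}
\textbf{Algorithm 1:}&\qquad \Z^{t+1}=H_s(\W^t\bP), & \W^{t+1}&=\operatorname{polar}(\Z^{t+1}\bP^T);\\
\textbf{Algorithm 2:}&\qquad \Z^{t+1}=T_{\lambda_t}(\W^t\bP), & \W^{t+1}&=\operatorname{polar}(\Z^{t+1}\bP^T),
\end{align*}
where $\lambda_t=\lambda_0(1-\gamma)^t$. Algorithm 1 is that of \cite{RMN}. Algorithm 2 is the diminishing-threshold procedure of \cite{LZFZ}. Its steps are exact block minimizations of $\|\W\bP-\Z\|_F^2+\lambda_t^2\|\Z\|_0$, and it does not use $s$.

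\subsection{Contributions}
We prove that Algorithm 2 recovers the generating model exactly from an arbitrary initialization in polynomial time. It needs no fresh samples, perturbations, restarts or proximal terms. For Gaussian coefficients and a slow schedule, this settles the problem left open in \cite{LZFZ}. All the codes produced are $s$-sparse, so Algorithm 2 amounts to Algorithm 1 with the entries below a vanishing threshold discarded. This change therefore removes the initialization assumption of \cite{RMN}. We prove that without the change the assumption cannot be dropped.

\subsection{Organization}
Section~\ref{s2} states and proves the results, and Section~\ref{s3} concludes. Three lemmas are proved in the appendices.

\section{Convergence Analysis}\label{s2}

\subsection{Notation}
Unitary matrices are real. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sym$, $\skw$ for the symmetric and skew parts of a matrix. The letters $C,c$ denote positive constants that depend only on $\theta_0$ and $\lambda_0$ below. They may change from line to line, also in exponents. A term $O(x)$ has norm at most $Cx$.

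The columns of the true code matrix $\Z^*$ are $z_1,\dots,z_N$. A generic column is $z$, its support is $S$, and $b_k=\one\{k\in S\}$. In terms of $Q_t=\W^t\W^{*T}$, Algorithm 2 reads
\[
Q_{t+1}=\operatorname{polar}\hG_{\lambda_t}(Q_t),\qquad \hG_\lambda(Q)=\frac1N\sum_jT_\lambda(Qz_j)z_j^T .
\]
The mean $G_\lambda$ of $\hG_\lambda$ is the gradient of the convex function
\[
F_\lambda(Q)=\tfrac12\sum_i\E\big((Qz)_i^2-\lambda^2\big)_+ .
\]
We omit the subscript when $\lambda=3/2$. The tangent vectors at a unitary $Q$ are $\Delta=AQ$ with $A$ skew. The second derivative of $F(e^{\tau A}Q)$ at $\tau=0$ is
\[
\operatorname{Hess}_Q[\Delta]=\nabla^2F(Q)[\Delta,\Delta]-\ip{M\Delta}{\Delta},\qquad M=\sym(G(Q)Q^T).
\]

\subsection{Assumptions}
Fix $\theta_0\in(0,1/2)$ and $\lambda_0\ge3/2$. The constants $K$ and $n_0$ are sufficiently large in terms of these two.
\begin{enumerate}[label=$(A_\arabic*)$,itemsep=0pt]
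\item \textbf{Generative model:} $\W^*\bP=\Z^*$ with $\W^*$ unitary. The columns of $\Z^*$ are independent, with uniformly random supports of size $s$ and independent $\mathcal N(0,1)$ nonzeros.
\item \textbf{Sparsity:} $\theta=s/n\in[\theta_0,1-\theta_0]$ and $n\ge n_0$.
\item \textbf{Schedule:} $0<\gamma\le n^{-70}$.
\item \textbf{Sample size:} $\gamma^{-K}\le N\le e^{\sqrt n}$.
\item \textbf{Initialization:} $\W^0$ is any unitary matrix chosen independently of $\Z^*$.
\end{enumerate}
Up to scaling, $(A_1)$ is the model used in the recovery experiments of \cite{RMN}. By $(A_3)$ and $(A_4)$, the factors $n^C$ and $\gamma^{-C}$ below are smaller than any prescribed power of $N$.

\subsection{Results}
\subsubsection{Main Results}
\begin{theorem}\label{main}
Under $(A_1)$--$(A_5)$, with probability at least $1-N^{-1/20}$ there is a signed permutation matrix $\Pi$ for which Algorithm 2 has the following properties.
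\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\lambda_t\le1$, then $\|\W^t-\Pi\W^*\|\le\lambda_t/n$.
\item If $\lambda_t\le N^{-2}$, then $\Z^{t+1}$ has the support of $\Pi\Z^*$, the step coincides with that of Algorithm 1, and $\|\W^{t+1}-\Pi\W^*\|\le(\theta+C/n)\|\W^t-\Pi\W^*\|$.
\item Every column of every $\Z^t$ has at most $s$ nonzeros.
\end{enumerate}
\end{theorem}
Thus $\gamma=n^{-70}$ and $N=\operatorname{poly}(n)$ give error $\epsilon$ after $O(n^{70}\log(1/\epsilon))$ iterations, for every $\epsilon<1/2$ and on the same data set.

\begin{theorem}\label{trap}
Assume $(A_1)$, $(A_2)$ and $N\ge n^{10}$. There is an explicit unitary $Q^\sharp$, depending only on $n$, such that the following holds with probability at least $1-e^{-n}$. For every unitary $\W^0$ with $\|\W^0-Q^\sharp\W^*\|\le n^{-4}$, Algorithm 1 satisfies $\|\W^t-\Pi\W^*\|\ge2$ for all $t$ and all signed permutations $\Pi$.
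\end{theorem}

\subsubsection{Saddle Points}
The proof of Theorem~\ref{main} shows that the iterates are near a solution by the time the threshold has just passed $3/2$. Call a unitary $Q$ \emph{unstable} if $\operatorname{Hess}_Q[\Delta]\ge n^{-5}\|\Delta\|^2$ for some tangent $\Delta\ne0$.

\begin{proposition}\label{land}
Assume $(A_1)$ and $(A_2)$. If $Q$ is unitary and $\|\skw(G(Q)Q^T)\|\le n^{-9}$, then $Q$ is unstable or lies within $1/n$ of a signed permutation.
\end{proposition}

Let $t_0$ be the first time with $\lambda_t\le3/2$, and call $[t_0,t_0+n^{45}]$ the \emph{window}. In it, $|\lambda_t-3/2|\le2n^{-25}$. Put $L=n^7$ and $\eta=n^{-14}$. The run \emph{stalls at} $t$ if $[t,t+L]$ lies in the window and $\|Q_{t+u}-Q_t\|\le\eta$ for $0\le u\le L$.

\begin{proposition}\label{esc}
Under $(A_1)$--$(A_5)$, the probability that Algorithm 2 stalls at some $t$ with $Q_t$ unstable is at most $\gamma^{-C}N^{-1/10}$.
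\end{proposition}

Proposition~\ref{esc} is the main step. Different thresholds cut the data along different hyperplanes. As a result, the samples can be rescaled slightly so that all earlier iterates stay exactly the same while the current update is pushed in an unstable direction. Only a very short interval of such rescalings can lead to stalling.

\subsection{Proofs of Theorems and Propositions}
\subsubsection{Proof of Theorem~\ref{main}}
We use the two propositions and three lemmas. Let $g_\lambda(v)=\E(v\zeta^2-\lambda^2)_+$ with $\zeta\sim\mathcal N(0,1)$. Then
\[
g_\lambda'(v)=\PP(\chi_3^2>\lambda^2/v),\qquad g_\lambda''(v)=(2\pi)^{-1/2}\lambda^3v^{-5/2}e^{-\lambda^2/(2v)} .
\]
Given $S$, the entry $(Qz)_i$ is Gaussian with variance $V_i=\sum_kb_kQ_{ik}^2$, so $F_\lambda=\frac12\sum_i\E g_\lambda(V_i)$. With $\Gamma_{ik}=\E\,b_kg_\lambda'(V_i)$,
\begin{equation}\label{der}
G_\lambda(Q)_{ik}=\Gamma_{ik}Q_{ik},\qquad
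\nabla^2F_\lambda[\Delta,\Delta]=\sum_{i,k}\Gamma_{ik}\Delta_{ik}^2+2\sum_i\E\,g_\lambda''(V_i)\Big(\sum_kb_kQ_{ik}\Delta_{ik}\Big)^2 .
\end{equation}

\begin{lemma}\label{pop}
For $\lambda\in[1,3/2]$ and $Q$ with rows in the unit ball, $\nabla^2F_\lambda(Q)$ is bounded by $C$ and $C$-Lipschitz in $(Q,\lambda)$, in operator norm. For unitary $Q,Q'$ we have $\|G(Q)\|_2\le1$, $\|G_\lambda(Q)-G(Q)\|\le C\sqrt n\,|\lambda-3/2|$, $\nabla^2F(Q)\succeq c$, and
\begin{equation}\label{sc}
F(Q')-F(Q)\ge\ip{G(Q)}{Q'-Q}+c\|Q'-Q\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The upper bounds hold because $F_\lambda$ is a sum over rows, $g_\lambda(v)$ is smooth on $[1,3/2]\times[0,1]$, and $G=\E[\operatorname{diag}(g'(V_i))\,Q\operatorname{diag}(b)]$. Suppose row $i$ has norm in $[1/2,1]$. Then $V_i\le1$ and $\E[V_i\mid b_k=1]\ge\theta_0/8$, so $\Gamma_{ik}\ge c$. This applies to all rows on the first quarter of the segment from $Q$ to $Q'$. Convexity on the rest of the segment gives \eqref{sc}.
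\end{proof}

Call a sample \emph{regular} if $\max_j\|z_j\|^2\le2s$ and
\begin{equation}\label{vc}
\Big|\frac1N\sum_j(p\one_A)(z_j)-\E(p\one_A)(z)\Big|\le n^7\Big(\sqrt{\PP(z\in A)/N}+1/N\Big)
\end{equation}
for every Boolean combination $A$ of at most four half-spaces and every polynomial $p$ of degree at most four with $|p(z)|\le(1+\|z\|)^4$ on $A$. Let $\widehat\Sigma=\Z^*\Z^{*T}/N$. The next lemma is proved in Appendix~\ref{appA}.

\begin{lemma}\label{reg}
The sample is regular with probability at least $1-2/N$. For a regular sample and all unitary $Q,Q'$, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\|\widehat\Sigma-\theta\Id\|\le n^C/\sqrt N$, and $\hG_\lambda(Q)=G_\lambda(Q)+Q(\widehat\Sigma-\theta\Id)+O(\lambda n^C/\sqrt N)$ for all $\lambda>0$.
\item For $\lambda\in[1,\lambda_0]$ and $\delta>0$, the fraction of $j$ for which some entry of $Qz_j$ has magnitude within $\delta$ of $\lambda$ is at most $n^C(\delta+1/N)$.
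\item For $\lambda\in[1,\lambda_0]$, $\|(\hG_\lambda-G_\lambda)(Q)-(\hG_\lambda-G_\lambda)(Q')\|\le\eta\|Q-Q'\|+n^C/N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{loc}
Let the sample be regular, $0<\lambda\le3/2$, and $Q$ unitary with $\|Q-\Pi\|\le\lambda/n$ for a signed permutation $\Pi$. Then $\|\operatorname{polar}\hG_\lambda(Q)-\Pi\|\le(\theta+C/n)\lambda/n$.
\end{lemma}
\begin{proof}
By symmetry take $\Pi=\Id$. Let $g_1=g'_\lambda(1)\ge c$. If $b_i=1$, then $V_i\ge1-\lambda^2/n^2$ and $g_\lambda'(V_i)=g_1+O(n^{-2})$. If $b_i=0$, then $g'_\lambda(V_i)\le3V_i/\lambda^2\le3n^{-2}$. Hence $\Gamma_{ii}=\theta g_1+O(n^{-2})$, and $0\le\Gamma_{ik}\le\theta^2g_1+Cn^{-2}$ for $k\ne i$. By \eqref{der} and Lemma~\ref{reg}(a), the matrix $Y=\hG_\lambda(Q)$ satisfies
\[
\sym Y\succeq\sigma:=\theta g_1-C/n,\qquad\|\skw Y\|\le(\theta^2g_1+C/n)\lambda/n .
\]
The second bound uses the symmetry of $\widehat\Sigma-\theta\Id$. Write $Y=BQ^+$ with $Q^+=\operatorname{polar}Y$ and $B$ symmetric, $B\succeq\sigma$. Let $D=Q^+-\Id$. Since $D+D^T=-DD^T$, we have $\ip YD=\frac12\ip B{DD^T}$ and $\ip{\sym Y}D=-\frac12\ip{\sym Y}{DD^T}$. Subtracting gives $\ip{\skw Y}D\ge\sigma\|D\|^2$, so $\|D\|\le\|\skw Y\|/\sigma$.
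\end{proof}

Assume now that the sample is regular, that the event of Proposition~\ref{esc} does not occur, and that all nonzeros of $\Z^*$ have magnitude at least $2N^{-2}$. The last condition fails with probability at most $2n/N$, so all three hold with probability at least $1-N^{-1/20}$.

We first find a stall, by an ``improve or localize'' argument as in \cite{JNJ}. In the window, $\|\hG_{\lambda_t}(Q_t)-G(Q_t)\|\le n^{-24}$, and $\ip{\hG_{\lambda_t}(Q_t)}{Q_{t+1}-Q_t}\ge0$. So \eqref{sc} gives
\[
F(Q_{t+1})-F(Q_t)\ge c\|Q_{t+1}-Q_t\|^2-Cn^{-48}.
\]
As $0\le F\le n$, the mean squared step over the window is at most $Cn^{-44}$. The same then holds on some block of $L$ consecutive steps, whose total length is at most $CLn^{-22}\le\eta$. The run stalls at the first time $t$ of this block.

The matrix $\hG_{\lambda_t}(Q_t)Q_{t+1}^T$ is symmetric, so $\skw(G(Q_t)Q_t^T)=O(\eta)$. Since $Q_t$ is not unstable, Proposition~\ref{land} gives $\|Q_t-\Pi\|\le1/n\le\lambda_t/n$ for some $\Pi$. Because $\theta+C/n\le1-\gamma$, Lemma~\ref{loc} propagates the bound $\|Q_t-\Pi\|\le\lambda_t/n$ to all later times. This proves (i).

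Whenever $\|Q_t-\Pi\|\le\lambda/n$, all entries of $(Q_t-\Pi)z_j$ are smaller than $\lambda$ in magnitude. So $T_\lambda$ keeps no entry outside the support of $\Pi z_j$. This gives (iii) from the stall on. Before the stall, (iii) follows from $\lambda_t^2>2$ and $\|z_j\|^2\le2s$. If also $\lambda\le N^{-2}$, then $T_\lambda$ keeps exactly that support and agrees with $H_s$. Thus, for $\lambda_t\le N^{-2}$, the step is the same for every positive $\lambda$ between $n\|Q_t-\Pi\|$ and $\lambda_t$. Letting $\lambda$ decrease to $n\|Q_t-\Pi\|$ in Lemma~\ref{loc} gives (ii). \qed

\subsubsection{Proof of Proposition~\ref{land}}
We test the Hessian on the rank-two direction that Jin \cite{Jin} uses for the $\ell_4$ norm. Here $g''$ is far from constant, and we need the following inequality, proved in Appendix~\ref{appB}. Let $h=g''/\max g''$.

\begin{lemma}\label{scalar}
For $X\in(0,1)$ and $U\in[0,1]$, put $v_0=(1-X)U$, $v_1=v_0+X$,
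\[
I=\int_{v_0}^{v_1}h,\qquad m=(1-U)\sqrt{h(v_1)}+U\sqrt{h(v_0)} .
\]
Then $2Xm^2\ge1.03\,I$ if $X\le\frac12$; $\ 2Xm^2\ge1.03(1-X)$ if $\frac12\le X\le\frac34$; and $I+2Xm^2\ge2(1-X)+0.01$ if $X\ge\frac34$.
\end{lemma}

\emph{Choice of an entry.} Let $X_{ik}=Q_{ik}^2$ and $\omega=\theta(1-\theta)\max g''$. For $k\ne l$, exchangeability of $b$ gives
\begin{equation}\label{swap}
\Gamma_{ik}-\Gamma_{il}=\frac{n\omega}{n-1}\,\E\int_{V'+X_{il}}^{V'+X_{ik}}h ,
\end{equation}
where $V'$ is the sum of $X_{il'}$ over a random set of $s-1$ indices $l'\notin\{k,l\}$. So $\tilde\Gamma_{ik}=\Gamma_{ik}-\min_l\Gamma_{il}$ is ordered like $X_{ik}$ along each row, and $0\le\tilde\Gamma_{ik}\le\frac{n\omega}{n-1}X_{ik}$.

Call a row \emph{settled} if it has an entry with $X_{ik}>1-n^{-4}$. If all rows are settled, then $Q$ is within $\sqrt{2n^{-3}}\le1/n$ of a signed permutation. Otherwise choose an unsettled row $i$ for which $\max_l\tilde\Gamma_{il}$ is largest. Let $X=X_{ik}$ be the largest squared entry of that row, so $1/n\le X\le1-n^{-4}$. Let $B$ be the largest value of $\tilde\Gamma$ on the other entries of row $i$ and column $k$. A settled row $j$ has $X_{jk}<n^{-4}$, since its large entry cannot be in column $k$. Therefore
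\begin{equation}\label{B}
B\le\tilde\Gamma_{ik}+Cn^{-4},\qquad B\le\omega(1-X)+C/n .
\end{equation}

\emph{The Hessian.} Let $u=Qe_k$, $a=Q_{ik}$, $A=e_iu^T-ue_i^T$ and $\Delta=AQ$. Then $\Delta_{jl}=\one\{j=i,l=k\}-Q_{jk}Q_{il}$. Row $i$ of $\Delta$ has squared norm $1-X$, and row $j\ne i$ has squared norm $X_{jk}$. From $AA^T=e_ie_i^T+uu^T-a(e_iu^T+ue_i^T)$ and the bound on $\skw(GQ^T)$,
\[
\ip{M\Delta}\Delta=\sum_{l\ne k}\Gamma_{il}X_{il}+\sum_{j\ne i}\Gamma_{jk}X_{jk}+O(n^{-9}).
\]
The difference between $\sum_{j,l}\Gamma_{jl}\Delta_{jl}^2$ and these two sums does not change when a constant is added to a row of $\Gamma$. So we may replace $\Gamma$ by $\tilde\Gamma\ge0$, and then drop the terms outside row $i$ and column $k$. In the last sum of \eqref{der} we keep only row $i$. With $U=\sum_{l\ne k}b_lX_{il}/(1-X)$ we have $\sum_lb_lQ_{il}\Delta_{il}=a(1-X)(b_k-U)$. This gives
\begin{equation}\label{H}
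\operatorname{Hess}_Q[\Delta]\ge(1-X)^2\big(\tilde\Gamma_{ik}+D-2B\big)-Cn^{-9},\qquad D=2X\,\E\,g''(V_i)(b_k-U)^2 .
\end{equation}

\emph{Reduction to Lemma~\ref{scalar}.} Let $\E_1$ denote expectation given $b_k=1$. The law of $U$ given $b_k=0$ arises from its law given $b_k=1$ by adding one random index. The law of $V'/(1-X)$, for $l$ the index of a smallest entry of the row, arises by replacing $l$, if it is present, with a random unused index. Both operations can only increase $U$, and they increase its mean by at most $1/(n-2)$. The function $h$ is $C$-Lipschitz, $I$ is $CX$-Lipschitz in $U$, and $\min_lX_{il}\le1/n$. Hence \eqref{swap} gives
\[
\omega\E_1I-C/n\le\tilde\Gamma_{ik}\le\omega\E_1I+CX/n .
\]
Also $V_i=v_{b_k}$, and $\theta x^2+(1-\theta)y^2\ge\theta(1-\theta)(x+y)^2$ for all $x,y$. So
\[
D\ge2X\max g''\cdot\E_1\big[\theta h(v_1)(1-U)^2+(1-\theta)h(v_0)U^2\big]-CX/n\ge\omega\,\E_1[2Xm^2]-CX/n .
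\]

Now bound $2B$ using \eqref{B}. For $X\le1/2$, use the first bound twice. Lemma~\ref{scalar} gives $\tilde\Gamma_{ik}+D-2B\ge0.03\,\omega\E_1I-CX/n$. This is at least $cX$, because $\E_1U\ge\theta_0/2$ implies $v_0\ge\theta_0/8$ with probability at least $\theta_0/4$. For $1/2\le X\le3/4$, use each bound once, and for $X\ge3/4$, use the second twice. In both cases Lemma~\ref{scalar} gives $\tilde\Gamma_{ik}+D-2B\ge c$.

Since $X(1-X)^2\ge n^{-8}/2$ and $\|\Delta\|^2=2(1-X)$, inequality \eqref{H} yields $\operatorname{Hess}_Q[\Delta]\ge cX(1-X)\|\Delta\|^2\ge n^{-5}\|\Delta\|^2$. \qed

\subsubsection{Proof of Proposition~\ref{esc}}
Comparing two runs to show that the stalling set is thin is an idea of \cite{JGNKJ}. Our two runs use different data, so their updates differ at every later step as well. Moreover, the polar map may be singular. The first lemma allows for both, using weighted norms as in the Lyapunov--Perron method.

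\begin{lemma}\label{two}
For each unstable $Q_*$ there are $\rho\in(0,1)$ and a unit tangent vector $e$ with the following property. Suppose two runs $Q,Q'$, on regular samples with maps $\hG,\hG'$, both stall at $t$, and $Q_t=Q'_t=Q_*$. Let $f_u=(\hG_{\lambda_{t+u}}-\hG'_{\lambda_{t+u}})(Q'_{t+u})$ for $0\le u<L$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\max_{u\le L}\rho^u\|Q_{t+u}-Q'_{t+u}\|\le n^C(\max_u\rho^u\|f_u\|+1/N)$.
\item If $f_0=\varepsilon e$, then $|\varepsilon|\le n^C(\max_{u\ge1}\rho^u\|f_u\|+1/N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cP(Y)=\skw(YQ_*^T)Q_*$ be the tangent projection and $M=\sym(G(Q_*)Q_*^T)$. On the tangent space, define $\cH=\cP\nabla^2F(Q_*)$ and $\mathcal Kx=\cH^{-1}\cP(Mx)$. We have $c\preceq\cH\preceq C$, and $\mathcal K$ is self-adjoint for the inner product $\ip{\cdot}{\cH\,\cdot}$. Instability implies that its least eigenvalue satisfies $\kappa\le1-cn^{-5}$. Let $e$ be a unit eigenvector for $\kappa$. There are fewer than $n^2/2$ eigenvalues, so we can choose $\rho\in[1-2n^{-6},1-n^{-6}]$ at distance at least $n^{-8}$ from all of them. Note that $\rho^L\le e^{-n}\le1/N$.

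Put $d_u=Q_{t+u}-Q'_{t+u}$ and $x_u=\cP d_u$. Since $\sym(d_u(Q_{t+u}+Q'_{t+u})^T)=0$, we have $d_u=x_u+O(\eta\|x_u\|)$. Let $Y_u=\hG_{\lambda_{t+u}}(Q_{t+u})$ and $M_u=Y_uQ_{t+u+1}^T$, and define $Y'_u,M'_u$ in the same way from the second run. The matrices $M_u,M'_u$ are symmetric positive semidefinite and equal $M+O(\eta)$. In particular $\kappa\ge-C\eta$. By Lemmas~\ref{pop} and \ref{reg}(c),
\[
Y_u-Y_u'=\nabla^2F(Q_*)d_u+f_u+O(\eta\|d_u\|+n^C/N).
\]
On the other hand, $Y_u-Y'_u=M_ud_{u+1}+(M_u-M_u')Q'_{t+u+1}$. Here $\cP((M_u-M'_u)Q_*)=0$ and $M_u-M'_u=O(\|Y_u-Y'_u\|+\|d_{u+1}\|)$. Applying $\cH^{-1}\cP$ to both expressions gives
\begin{equation}\label{rec}
\mathcal Kx_{u+1}=x_u+w_u,\qquad w_u=\cH^{-1}\cP f_u+O\big(\eta(\|x_u\|+\|x_{u+1}\|+\|f_u\|)+n^C/N\big).
\end{equation}

Write $[x]=\max_u\rho^u\|x_u\|$, and similarly $[w]$ and $[f]$. On the eigenspaces with eigenvalue above $\rho$, solve \eqref{rec} forward from $x_0=0$. On the others, whose eigenvalues have modulus at most $\rho-n^{-8}$, solve it backward from $x_L$. Summing the geometric series gives
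\[
[x]\le Cn^8[w]+C\rho^L\le Cn^8([f]+\eta[x])+n^C/N .
\]
Hence $[x]\le Cn^8[f]+n^C/N$, which proves (a).

Next, pair \eqref{rec} with $\kappa^u\cH e$ and sum over $u$. This gives $\sum_{u<L}\kappa^u\ip{\cH e}{w_u}=\kappa^L\ip{\cH e}{x_L}$. Since $\sum_u|\kappa/\rho|^u\le Cn^5$,
\[
|\ip e{f_0}|\le Cn^5\Big(\max_{u\ge1}\rho^u\|f_u\|+\eta n^8[f]\Big)+n^C/N .
\]
As $\eta n^{13}=1/n$, the contribution of $f_0=\varepsilon e$ on the right can be absorbed on the left. This proves (b).
\end{proof}

The second lemma says that the statistics used at different steps are linearly independent, whatever the iterates are. It is proved in Appendix~\ref{appC}.

\begin{lemma}\label{ind}
Let $t'\le t_0+n^{45}$, let $Q_0,\dots,Q_{t'}$ be arbitrary unitary matrices, and let $a(z)$ be the vector listing all entries of $T_{\lambda_u}(Q_uz)z^T$ for $u\le t'$. Then $\E\,a(z)a(z)^T\succeq\gamma^C$.
\end{lemma}

\emph{Step 1: a Gaussian vector inside the data.} Let $\bar z_1,\dots,\bar z_N$ follow $(A_1)$, and let $\xi\sim\mathcal N(0,\Id_N)$ be independent of them. Let $\tilde\xi_j$ be $\xi_j$ clipped to $[-n,n]$, and put
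\[
\beta=N^{-3/10},\qquad z_j(\xi)=(1+\beta\tilde\xi_j)^{1/2}\bar z_j .
\]
By a Gaussian integral, the $\chi^2$ divergence of the law of $z_j(\xi)$ from that of $\bar z_j$ equals $\E(1-\beta^2\tilde\xi_1\tilde\xi_2)^{-s/2}-1$. The first-order term vanishes by symmetry, so this is at most $Cn^2\beta^4$. The two samples therefore have laws within $Cn\beta^2\sqrt N=CnN^{-1/10}$ in total variation, and we may run the algorithm on $z(\xi)$.

Fix a regular $\bar z$ and a time $t$. Call $\xi$ \emph{bad} if $\|\xi\|_\infty\le n$, the sample $z(\xi)$ is regular, and its run stalls at $t$ with $Q_t$ unstable. By Lemma~\ref{reg} and a union bound over $t$, it suffices to show that $\PP(\xi\text{ is bad})\le\gamma^{-C}N^{-1/5}$.

\emph{Step 2: conditioning on the past.} Call $j$ \emph{safe} for $(Q,\lambda)$ if no entry of $Q\bar z_j$ has magnitude within $n^2\beta$ of $\lambda$. In that case $T_\lambda$ keeps the same positions in $Q'z_j(\xi)$ as in $Q\bar z_j$, for every unitary $Q'$ with $\|Q'-Q\|\le\beta$. In particular, a safe $j$ contributes $(1+\beta\tilde\xi_j)T_\lambda(Q\bar z_j)\bar z_j^T/N$ to $\hG_\lambda(Q)$.

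Modify the run by replacing $\tilde\xi_j$ with $\xi_j$ in these contributions. This changes nothing when $\|\xi\|_\infty\le n$. Now $Q_{u+1}$ is determined by $Q_u$, by the values $\xi_j$ for $j$ unsafe for $(Q_u,\lambda_u)$, and by $\sum_{j\text{ safe}}\xi_jT_{\lambda_u}(Q_u\bar z_j)\bar z_j^T$. These are linear measurements of $\xi$, chosen according to the results of the earlier ones. Condition on them for all $u<t$, as in the Gaussian conditioning technique of \cite{Bol}. By induction on $u$, this fixes $Q_0,\dots,Q_t$ and leaves $\xi$ standard Gaussian on an affine subspace $\mathcal A$.

We may assume that $\mathcal A$ contains a bad point. Fix one, and denote its run by $Q^\circ$. Take $\rho$ and $e$ from Lemma~\ref{two} with $Q_*=Q_t$. By Lemmas~\ref{reg}(a) and \ref{two}(a), the run $Q'$ of any bad point of $\mathcal A$ satisfies
\begin{equation}\label{ref}
\rho^u\|Q'_{t+u}-Q^\circ_{t+u}\|\le n^C/\sqrt N,\qquad 0\le u\le L .
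\end{equation}

\emph{Step 3: a direction that acts only at time $t$.} Form $a(z)$ from the matrices $Q^\circ_u$, $u<t+L$. Let $\mathcal J$ be the set of $j$ that are safe for all the pairs $(Q_u^\circ,\lambda_u)$, $u<t+L$. By Lemma~\ref{reg}(b), it omits at most a fraction $\gamma^{-C}\beta$ of the indices. Also $\|a(\bar z_j)\|\le\gamma^{-C}$. Applying \eqref{vc} to each entry of $aa^T$ and using Lemma~\ref{ind}, we get
\[
\frac1N\sum_{j\in\mathcal J}a(\bar z_j)a(\bar z_j)^T\succeq\gamma^C/2 .
\]
So the linear system
\begin{equation}\label{dual}
\frac1N\sum_jv_j\,T_{\lambda_u}(Q_u^\circ\bar z_j)\bar z_j^T=\one\{u=t\}\,e,\qquad0\le u<t+L,
\end{equation}
has solutions supported on $\mathcal J$, and the one of least norm satisfies $\|v\|_\infty\le\gamma^{-C}$. All measurements of Step 2 vanish on $v$, so $v$ is parallel to $\mathcal A$.

\emph{Step 4: the bad set is thin along $v$.} Let $\xi,\xi'\in\mathcal A$ be bad, with $\xi-\xi'=\tau v$, and apply Lemma~\ref{two} to their runs $Q,Q'$. By \eqref{dual}, $f_0=\beta\tau e$. For $u\ge1$ there are two cases.

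Suppose $\|Q'_{t+u}-Q^\circ_{t+u}\|\le\beta$. For $j\in\mathcal J$, both $Q'_{t+u}z_j(\xi)$ and $Q'_{t+u}z_j(\xi')$ are then thresholded like $Q^\circ_{t+u}\bar z_j$, say by the diagonal projection $D_j$. So \eqref{dual} gives
\[
f_u=\frac{\beta\tau}N\sum_jv_jD_j(Q'_{t+u}-Q^\circ_{t+u})\bar z_j\bar z_j^T=O(\gamma^{-C}\beta^2|\tau|).
\]

Otherwise \eqref{ref} gives $\rho^u\le n^CN^{-1/5}$. Corresponding columns of the two samples differ by at most $\gamma^{-C}\beta|\tau|$. Lemma~\ref{reg}(b) bounds the fraction of them that are thresholded differently, so $\|f_u\|\le\gamma^{-C}(\beta|\tau|+1/N)$.

In both cases $\rho^u\|f_u\|\le\gamma^{-C}(N^{-1/5}\beta|\tau|+1/N)$. Lemma~\ref{two}(b) now gives $\beta|\tau|\le\gamma^{-C}/N$, and hence
\[
\|\xi-\xi'\|\le|\tau|\sqrt N\,\|v\|_\infty\le\gamma^{-C}N^{-1/5}.
\]
Thus each line in $\mathcal A$ parallel to $v$ meets the bad set in a set of diameter at most $\gamma^{-C}N^{-1/5}$. Along such a line $\xi$ is Gaussian with unit variance. Fubini's theorem gives the required bound. \qed

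\subsubsection{Proof of Theorem~\ref{trap}}
Let $R$ be the $7\times7$ circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$, a normalized weighing matrix. It is unitary. We take $Q^\sharp=\operatorname{diag}(R,\Id_{n-7})$.

\emph{Rigidity.} Let $R'$ be unitary with the same support as $R$. Any two rows $i,j$ overlap in exactly two columns $k,l$, and these columns overlap only in rows $i,j$. Orthogonality gives $|R'_{ik}R'_{jk}|=|R'_{il}R'_{jl}|$ and $|R'_{ik}R'_{il}|=|R'_{jk}R'_{jl}|$. Hence $|R'_{ik}|=|R'_{jl}|$ and $|R'_{il}|=|R'_{jk}|$. For $m_d(i)=|R'_{i,i+d}|$, with indices modulo $7$, these relations include
\[
m_1(i)=m_1(i+1),\quad m_0(i)=m_1(i+3),\quad m_2(i)=m_0(i+1),\quad m_4(i)=m_0(i+2).
\]
So all nonzero entries of $R'$ are $\pm1/2$, and $\|R'-R\|\le1/4$ forces $R'=R$.

Fix $\delta\in(0,1/4)$ and a unitary $Q$ with $\delta/2\le\|Q-Q^\sharp\|\le\delta$. Let $B$ be the part of $Q$ outside the support of $Q^\sharp$. If $\|B\|$ is small, the last $n-7$ diagonal entries differ from $1$ by at most $\|B\|^2$ in total. The leading $7\times7$ block is then nearly unitary, nearly supported like $R$, and at distance between $\delta/4$ and $\delta$ from $R$. By compactness, $\|B\|\ge\delta'$ for some $\delta'>0$ that depends only on $\delta$.

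\emph{A barrier.} Let $\ell(y)=\|y-H_sy\|^2$ and $\cL(Q)=\E\,\ell(Qz)$. We show that for a suitable constant $\delta$ and all such $Q$,
\begin{equation}\label{bar}
\cL(Q^\sharp)\le Cn^{-2},\qquad\cL(Q)\ge\cL(Q^\sharp)+cn^{-2}.
\end{equation}
Given $S$, let $\Omega$ be the set of rows of $Q^\sharp$ whose support meets $S$. Then $|\Omega|=s+J$ with $0\le J\le7$, because the columns indexed by $S$ are independent. The set $\Omega$ consists of $S'=S\setminus\{1,\dots,7\}$ and some of the first seven indices. Let $\sigma(y)$ be $n^2$ times the sum of the $J$ smallest values of $y_i^2$, $i\in S'$. Then $n^2\ell(Q^\sharp z)\le\sigma(z)$. The seventh smallest magnitude among $cn$ independent standard Gaussians has fourth moment $O(n^{-4})$, so $\E\sigma(z)^2\le C$. This proves the first bound.

Let $y=Qz$, $A\ge1$ and $0<\alpha\le1$. The operator $H_s$ discards at least $J$ positions of $\Omega$, and at least $J+1$ if it keeps any position outside $\Omega$. Except with probability $C\sqrt A/n$, we have $n^2y_i^2\ge A+1$ for all $i\in\Omega\setminus S'$. In that case
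\[
n^2\ell(y)\ge\min(\sigma(y),A)+\alpha^2\,\one\Big\{n^2\|y_{\Omega^c}\|^2\ge A+1,\ \min_{i\in S'}|y_i|\ge\alpha/n\Big\}.
\]
Given $S$, the covariance of $y_{S'}$ is within $\delta^2$ of the identity in Frobenius norm. So $y_{S'}$ and $z_{S'}$ are within $C\delta$ in total variation, and
\[
\E\min(\sigma(y),A)\ge n^2\cL(Q^\sharp)-C/A-CA\delta .
\]
Also $\PP(\min_{S'}|y_i|<\alpha/n)\le C\alpha$. Finally, $\E[\|y_{\Omega^c}\|^2\mid S]=\sum_{i\notin\Omega,\,k\in S}B_{ik}^2$. This is at most $\|B\|^2$, and its mean is at least $c\|B\|^2$ because each row of $Q^\sharp$ has at most four nonzeros. By the Paley--Zygmund inequality, $\|y_{\Omega^c}\|^2\ge c\delta'^2$ with probability at least some $p>0$ that depends only on $\theta_0$. For large $n$ we obtain
\[
n^2\big(\cL(Q)-\cL(Q^\sharp)\big)\ge\alpha^2(p-C\alpha)-C/A-CA\delta-CA^{3/2}/n .
\]
Choosing $\alpha$, $A$, $\delta$ and $n_0$ in this order proves \eqref{bar}.

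\emph{Trapping.} Let $\widehat\cL(Q)=\frac1N\sum_j\ell(Qz_j)$. The function $Q\mapsto\ell(Qz)$ is at most $\|z\|^2$ and is $2\|z\|^2$-Lipschitz on the unitary group, which has an $n^{-4}$-net of size $e^{Cn^2\log n}$. Since $N\ge n^{10}$, Bernstein's inequality gives $\sup_Q|\widehat\cL-\cL|\le2n^{-5/2}$ and $\widehat\Sigma\succeq\theta/2$ with probability at least $1-e^{-n}$.

Algorithm 1 never increases $\widehat\cL$. If $\|Q_0-Q^\sharp\|\le n^{-4}$, then $\widehat\cL(Q_t)\le\cL(Q^\sharp)+3n^{-5/2}$ for all $t$. By \eqref{bar}, no iterate has distance in $[\delta/2,\delta]$ from $Q^\sharp$. Both $Q_t\Z^*$ and $Q_{t+1}\Z^*$ are within $(N\widehat\cL(Q_t))^{1/2}$ of $\Z^{t+1}$, so $\|Q_{t+1}-Q_t\|\le C/n<\delta/2$. Hence all iterates stay within $\delta/2$ of $Q^\sharp$. The distance from $Q^\sharp$ to any signed permutation is at least $\sqrt7$. \qed

\section{Conclusion}\label{s3}
With a slowly decreasing threshold, alternating minimization learns a unitary sparsifying transform exactly, from any fixed start and on a single data set. With the sparsity level fixed at its true value, it can be trapped however large the data set is.

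The polynomial bounds are not optimized. They are far above practical values, and above the sample sizes of methods designed for provable recovery \cite{SQW,BJS}. The proof uses Gaussian nonzeros and sparsity proportional to $n$. Theorem~\ref{trap} shows that Algorithm 1 fails from a uniformly random start with positive probability, but it does not decide whether this probability tends to zero with $n$. That question, sharper bounds, and overcomplete models remain open.

\appendix
\section{Proof of Lemma~\ref{reg}}\label{appA}
We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}. For a class of sets of VC dimension $d$, with probability at least $1-1/N$, every set $B$ in the class has empirical frequency within $C(\sqrt{\PP(B)\epsilon}+\epsilon)$ of $\PP(B)$, where $\epsilon=d\log N/N$. Apply it to the sets $A\cap\{\|z\|^2\le2s\}\cap\{\pm p>\tau\}$, for which $d\le Cn^4$, and integrate over $0\le\tau\le Cn^2$. Since $\PP(\|z\|^2>2s)\le e^{-cn}$ and $\log N\le\sqrt n$, the sample is regular with probability at least $1-2/N$.

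Let $q,q'$ be corresponding rows of $Q,Q'$. For (a), apply \eqref{vc} to $z_kz_l$ and to $\lambda^{-1}(q\cdot z)z_k\one\{|q\cdot z|\le\lambda\}$. For (b), note that $q\cdot z$ is a mixture of centered Gaussians, so its density is at most $C$ outside $[-1/2,1/2]$. Each slab therefore has probability at most $C\delta$, and we apply \eqref{vc} with $p=1$. For (c), let $A=\{|q\cdot z|>\lambda\}$ and $A'=\{|q'\cdot z|>\lambda\}$. Write
\[
(q\cdot z)z_k\one_A-(q'\cdot z)z_k\one_{A'}=((q-q')\cdot z)z_k\one_A+(q'\cdot z)z_k(\one_{A\setminus A'}-\one_{A'\setminus A}).
\]
The slab bound gives $\PP(A\triangle A')\le C\sqrt n\|q-q'\|+e^{-cn}$. So \eqref{vc} bounds the left side of (c) by $n^C(\sqrt{\|Q-Q'\|/N}+1/N)$, which implies (c). \qed

\section{Proof of Lemma~\ref{scalar}}\label{appB}
Put $r=\sqrt h$. Then $r(v)=(xe^{1-x})^{5/4}$ with $x=0.45/v$, and
\[
vr'/r=\tfrac54(x-1),\qquad v^2r''/r=\tfrac{25}{16}(x-3)(x-\tfrac35).
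\]
So $r$ increases to $r(0.45)=1$ and then decreases. It is concave on $[0.15,0.75]$ and convex on either side. Direct evaluation gives
\[
r(0.15)>0.324,\quad r(0.25)>0.766,\quad r(0.75)>0.87,\quad r(1)>0.732,
\]
as well as $r'(0.15)<5.41$ and $r'(1)<-0.5$. Tangents and chords now give $r(v)\ge5.41v-0.4875$ on $[0,0.15]$, $r(v)\ge4.42v-0.339$ on $[0.15,0.25]$, and $r(v)\ge1-0.49(v-0.45)$ on $[0.45,1]$. Maximizing the resulting quadratics,
\[
v(1-r(v))\le0.1025\ \text{ on }[0,0.25],\qquad(1-v)(1-r(v))\le0.0375\ \text{ on }[0.45,1].
\]
Let $Y=1-X$, so that $U=v_0/Y$ and $1-U=(1-v_1)/Y$. There are three cases.
\begin{itemize}[itemsep=0pt]
\item If $v_0\ge0.25$, then $m\ge0.73$.
\item If $v_0<0.25$ and $v_1\ge0.45$, then $m\ge1-0.14/Y$.
\item If $v_0<0.25$ and $v_1<0.45$, then $Y>1/2$ and $m\ge r(v_1)(1-0.1025/Y)\ge0.79\,r(v_1)$. Here $h\le h(v_1)$ on $[v_0,v_1]$.
\end{itemize}
For $X\le1/2$ these give $2m^2\ge2(0.72)^2\max_{[v_0,v_1]}h$, which proves the first claim. For $X\ge1/2$ they give $m\ge1-0.14/Y$.

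The second claim then follows from $Y-0.14\ge(1.03\,Y^3/(2-2Y))^{1/2}$ on $[1/4,1/2]$. This holds at both endpoints, and the right side is convex.

For $Y\le1/4$, the interval $[v_0,v_1]$ contains $[1/4,3/4]$. Concavity gives $\int_{1/4}^{3/4}r\ge0.457$, so $I\ge2(0.457)^2>0.41$. This suffices when $Y\le1/5$. When $1/5\le Y\le1/4$, we have $m\ge0.3$ and $I+2Xm^2\ge0.545$. \qed

\section{Proof of Lemma~\ref{ind}}\label{appC}
We prove the following statement. Let $x_1,\dots,x_J\in\R^n$ have norms in $[1/\lambda_0,1]$ and pairwise distances at least $\nu\in(0,1)$. Suppose $D=nJ/\nu\le e^{\sqrt n}$. If $\max_m\|a_m\|=\|a_1\|=1$, then
\begin{equation}\label{ridge}
\psi(z)=\sum_m(a_m\cdot z)(x_m\cdot z)\one\{x_m\cdot z>1\}\quad\text{satisfies}\quad\epsilon^2:=\E\psi^2\ge D^{-C}.
\end{equation}
Every linear form in $a(z)$ is a multiple of such a $\psi$, with points $\pm q/\lambda_u$ for the rows $q$ of the matrices $Q_u$. For these points $\nu=\gamma/\lambda_0$, $J\le Cn/\gamma$ and $D\le\gamma^{-3}$. So \eqref{ridge} implies the lemma.

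\emph{A fixed support.} Condition on $S$, so that $z$ is standard Gaussian in $\R^S$. Let $y_m$ be the restriction of $x_m$ to $S$, and let $\epsilon_S^2=\E[\psi^2\mid S]$. Let $k\in S$. Let $\phi$ be a complex function on the unit ball of $\R^S$ that is bounded by $1$, is $D^C$-Lipschitz, and vanishes for $\|y\|\le c_0$, where $c_0>0$ is a constant. We claim that
\begin{equation}\label{fixS}
\Big|\sum_ma_{mk}\phi(y_m)\Big|\le D^C\epsilon_S^{1/3}.
\end{equation}
Let $\mathcal I=[1,1+1/n]$, $\Lambda(\tau)=\operatorname{dist}(\tau,\R\setminus\mathcal I)$, and $B(y)=\E[zz^T(y\cdot z)\Lambda(y\cdot z)]$. For $c_0\le\|y\|\le1$ and $\tau\ge1$ we have $\E[zz^T\mid y\cdot z=\tau]\succeq\Id$, so $B(y)\succeq cn^{-2}$. Also $B$ is $n^C$-Lipschitz. Hence $w(y)=\phi(y)B(y)^{-1}e_k$ is bounded by $D^C$ and is $D^C$-Lipschitz. By construction,
\[
\sum_ma_{mk}\phi(y_m)=\E\sum_m(a_m\cdot z)(y_m\cdot z)\,\Lambda(y_m\cdot z)\,(w(y_m)\cdot z).
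\]
Let $0<\delta\le1$. Outside an event of probability $J^2\delta$, we have $|(y_m-y_{m'})\cdot z|\ge\delta\|y_m-y_{m'}\|$ for all $m,m'$. By Cauchy--Schwarz, the exceptional event contributes at most $D^C\sqrt\delta$.

For any other $z$, the assignment $y_m\cdot z\mapsto w(y_m)\cdot z$ is well defined and $D^C\|z\|/\delta$-Lipschitz. Interpolate it linearly, extend it by constants, and multiply by $\Lambda$. The result is a $D^C\|z\|/\delta$-Lipschitz function $K_z$ supported on $\mathcal I$. The sum inside the expectation equals
\[
\sum_m(a_m\cdot z)(y_m\cdot z)K_z(y_m\cdot z)=\int_{\mathcal I}K_z'(\tau)\,\tau^2\psi(z/\tau)\,d\tau .
\]
For $\tau\in\mathcal I$, the density of $z/\tau$ is at most $\tau^s\le3$ times that of $z$. So these $z$ contribute at most $D^C\epsilon_S/\delta$. Optimizing over $\delta$ proves \eqref{fixS} for $\epsilon_S\le1$, and the case $\epsilon_S>1$ is trivial.

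\emph{Averaging over supports.} Distinct points may agree on $S$, so \eqref{fixS} does not yet isolate $a_1$. The same obstacle arises in lossy population recovery, and we borrow the use of the three-circles theorem from Moitra and Saks \cite{MS}.

Choose $k$ with $|a_{1k}|\ge n^{-1/2}$, and let $p=\theta_0/4$. Let $I_0,I_1$ be independent random sets, each containing every index independently with probability $p$. If $|I_0\cup I_1|\le s$, draw $S$ uniformly among the $s$-sets containing $I_0\cup I_1$. Otherwise, which has probability at most $e^{-cn}$, draw it uniformly among all $s$-sets. By symmetry $S$ is uniform.

The numbers $|x_{ml}-x_{1l}|$ miss some open subinterval of $[0,\nu/\sqrt n]$ of length $D^{-2}$. Let $d(\cdot)$ be $0$ to its left, $1$ to its right, and linear on it. Then $d_m=\sum_ld(|x_{ml}-x_{1l}|)$ is an integer that vanishes only for $m=1$. Let $c_0=\sqrt p/(4\lambda_0)$, and let $\chi$ be the analogous ramp on $[c_0,2c_0]$. For complex $|\zeta|\le1$, put
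\[
\phi(y)=\one\{k\in I_0\}\,\chi(\|y_{I_0}\|)\prod_{l\in I_1}\big(1+(\zeta-1)\,d(|y_l-x_{1l}|)\big).
\]
Then $\E\phi(x_m)=\chi_m(1-p+p\zeta)^{d_m}$, where $\chi_m=\E[\one\{k\in I_0\}\chi(\|(x_m)_{I_0}\|)]\in[0,1]$. Given $k\in I_0$, the ratio $\|(x_1)_{I_0}\|^2/\|x_1\|^2\in[0,1]$ has mean at least $p$, so $\chi_1\ge p^2/2$.

Consider the polynomial $\mathcal Q(\omega)=\sum_ma_{mk}\chi_m\omega^{d_m}$. It satisfies $|\mathcal Q(0)|\ge c/\sqrt n$, and $|\mathcal Q|\le J$ on the unit disc. Averaging \eqref{fixS} gives $|\mathcal Q|\le D^C\epsilon^{1/3}+Je^{-cn}$ on the disc $|\omega-(1-p)|\le p/2$. An automorphism of the unit disc maps this smaller disc to one centered at the origin. Hadamard's three-circles theorem then gives an $\alpha=\alpha(p)>0$ with
\[
c/\sqrt n\le J\big(D^C\epsilon^{1/3}+Je^{-cn}\big)^{\alpha}.
\]
Since $n,J\le D\le e^{\sqrt n}$, this forces $\epsilon\ge D^{-C}$ and proves \eqref{ridge}. \qed

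\end{document}
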